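# On the Exact Connection Between Classification and Low Density Separation: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminative clustering looks for a labeling of the data that a classifier learns with small error, and Low Density Separation looks for a cluster boundary of small weighted volume. The known connections between the two criteria are asymptotic and require a fixed dimension. In this paper, we determine their relation, up to logarithmic factors, for the Gaussian kernel density estimate of an arbitrary set of $n$ points in $\mathbb R^d$. Let $G$ be the pairwise error bound of the plug-in classifier for a labeling, and let $D=\min\{d,\log n\}$. We prove that the labeling is realized, with error at most $4G$, by a partition whose weighted boundary volume is at most $D^{1/4}G$ in units of the bandwidth, up to a factor logarithmic in $1/G$. Conversely, every partition yields a labeling whose error bound is at most a constant times its boundary volume. We also prove that the exponent $1/4$ is optimal. Using secret sharing, we construct data with a balanced labeling of error $D^{-1/4}\operatorname{polylog}D$ whose density estimate has no low density separation: up to a constant, every balanced boundary is as heavy as one that bisects a single Gaussian. As an application, we approximate the best balanced separation of a kernel density estimate in time polynomial in both $n$ and $d$.

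## 1 Introduction

Clustering methods are commonly justified by one of two principles. The first holds that a good clustering is a labeling that is easy to learn, as in maximum margin clustering [2]. The second, Low Density Separation, holds that the cluster boundary should have small density-weighted volume [3]. Yang, Liang, Yan, Wang and Huang [1] connect them. They bound the error of the plug-in classifier by a sum of pairwise similarities, and show that the rescaled bound converges to the weighted volume of a fixed boundary.

However, that connection is a limit in fixed dimension, with a bandwidth that tends to zero but exceeds $n^{-1/(4d+4)}$. It gives no information about a particular high-dimensional data set. In this paper, we ask how accurate the plug-in classifier must be before its accuracy certifies a low density separation of the estimated density. With $D=\min\{d,\log n\}$, the answer is $D^{-1/4}$ up to logarithms. An error of $o((D\log D)^{-1/4})$ always certifies a separation, and an error of $D^{-1/4}\operatorname{polylog}D$ can occur when there is none. We make no assumption on the data, the bandwidth or the number of classes.

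Two lines of work are closely related. Optimal graph cuts converge to optimal continuum partitions [4, 5], and [6] proves a rate of about $n^{-1/(2+4d)}$ for the Cheeger constant. These results concern the sampling density in fixed dimension, whereas ours concern its kernel estimate in any dimension. In property testing, [7, 8] convert small noise sensitivity into small surface area by smoothing and thresholding, with no dependence on the dimension. The most general of these results [8] requires a curvature bound on the underlying measure. Kernel density estimates satisfy no uniform bound of this kind, and our construction shows that the dimension-free conclusion fails for the plug-in classifier.

The exponent $1/4$ also governs the Gaussian surface area of convex sets, by the theorems of Ball [9] and Nazarov [10]. Our decision regions are not convex, our measure is an arbitrary Gaussian mixture, and our lower bound must hold for all sets at once. The usual gradient estimates for Gaussian mixtures (compare [11]) lose a factor $\sqrt d$. We replace them by an identity that couples the plug-in classifier with a nearest neighbor estimate. The lower bound combines three known objects: Shamir's secret sharing [12], composed along a tree as in [13]; the noise-sensitive recursive majorities of Mossel and O'Donnell [14]; and random wiretap codes [15, 16].

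## 2 Formulation of Low Density Separation by Unsupervised Plug-In Classification

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ with $n\ge2$. Let $K_h$ be the density of $N(0,h^2I)$, and let $\hat f_h(z)=\frac1n\sum_lK_h(z-\mathbf x_l)$. As in [1], each hypothetical labeling defines a classification model. We take the kernel density estimate itself as the data distribution of that model.

**Definition 1.** *Given a labeling $\mathbf y\in\{1,\dots,Q\}^n$, let $(X,Y)$ be a uniformly chosen pair $(\mathbf x_l,y_l)$, and let $X_h=X+hZ$ with $Z$ an independent standard Gaussian vector. The error and the weighted boundary volume of a partition $\mathbf A=(A_1,\dots,A_Q)$ of $\mathbb R^d$ are*
$$\operatorname{err}_h(\mathbf A,\mathbf y)=\Pr[X_h\notin A_Y],\qquad V_h(\mathbf A)=\frac12\sum_iV_h(A_i),\qquad V_h(A)=\int_{\partial^*A}\hat f_h\,d\mathcal H^{d-1}.$$

Here $\partial^*A$ is the reduced boundary, and $V_h(A)=\infty$ unless $A$ has locally finite perimeter. The quantity $hV_h$ is scale invariant. Every half-space satisfies $hV_h\le1/\sqrt{2\pi}$, with equality when it bisects a single Gaussian. A low density separation is therefore a balanced partition with $hV_h\ll1$.

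Put $\pi_l(z)=K_h(z-\mathbf x_l)/(n\hat f_h(z))$ and $\eta_i=\sum_{l:y_l=i}\pi_l$, so that $\eta_i(z)=\Pr[Y=i\mid X_h=z]$. The plug-in classifier $\arg\max_i\eta_i$ has the least possible error in this model, namely $R_h=\mathbb E[1-\max_i\eta_i(X_h)]$. The error bound of [1, Lemma 1] becomes
$$G_h=\sum_{i\ne j}\mathbb E[\eta_i(X_h)\eta_j(X_h)]=\sum_{l,l'}W_{ll'}\mathbb 1_{\{y_l\ne y_{l'}\}},\qquad W_{ll'}=\mathbb E[\pi_l(X_h)\pi_{l'}(X_h)].\tag{1}$$
Thus $G_h$ is exactly a cut in the pairwise similarity $W$. The closed-form similarity of [1] approximates $W$ for small bandwidths; we work with $W$ itself. Since $(\max_i\eta_i)^2\le\sum_i\eta_i^2\le\max_i\eta_i$,
$$R_h\le G_h\le2R_h.\tag{2}$$

Throughout, $C$ and $c$ denote positive absolute constants. For a nonconstant labeling we write
$$D=\min\{d,\log n\},\qquad L=\log(e/G_h).$$

## 3 Separation Bounds

We first bound each criterion by the other, and then show that the loss in the bound is unavoidable. Auxiliary lemmas are stated in the Appendix, and all proofs are in the supplementary section.

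### 3.1 Separation Bound for the Plug-In Classifier

Lemma 1 limits how fast the error bound can change with the bandwidth.

**Lemma 1.** *For any data and any nonconstant labeling,*
$$\kappa_h\triangleq\frac{d\log G_h}{d\log h^2}=\frac{h^2}{G_h}\sum_i\mathbb E|\nabla\eta_i(X_h)|^2\le C\sqrt{L(D+L)}.\tag{3}$$

For $u\in(\frac12,\frac34)$, let $\mathbf A^u$ be the partition with $A_i^u=\{\eta_i>u\}$ for $i\ge2$, the rest of the space being $A_1^u$.

**Theorem 1.** *(Classification Implies Separation) For any data, any $h$ and $Q$, and any nonconstant labeling, $\operatorname{err}_h(\mathbf A^u,\mathbf y)\le4G_h$ for every $u\in(\frac12,\frac34)$. If $u$ is uniform on this interval, then*
$$\mathbb E_u\,hV_h(\mathbf A^u)\le8G_h\sqrt{\kappa_h}\le C\,G_h\big(L(D+L)\big)^{1/4}.\tag{4}$$

The converse follows from a classical Gaussian inequality and loses only a constant.

**Theorem 2.** *(Separation Implies Classification) For any data and any partition $\mathbf A$, there is a labeling $\mathbf y$ such that*
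$$\operatorname{err}_h(\mathbf A,\mathbf y)\le\sqrt{\pi/2}\;hV_h(\mathbf A),\qquad G_h(\mathbf y)\le\sqrt{2\pi}\;hV_h(\mathbf A).$$

Both theorems hold for every labeling or partition, so they apply to those selected by optimization.

#### 3.1.1 Connection to Large Margin Clustering

The dimension can be removed from (4) if the classifier is evaluated at a larger bandwidth than the boundary. The proof is the smoothing argument of [7, 8], which also underlies randomized smoothing [17].

**Proposition 1.** *Let $\delta>0$ and $H=h\sqrt{1+\delta}$. For any labeling there is a partition $\mathbf A$ with $\operatorname{err}_h(\mathbf A,\mathbf y)\le4R_H$ and $hV_h(\mathbf A)\le7R_H/\sqrt\delta$.*

Combined with Lemma 1, the same argument produces a margin at the original bandwidth.

**Corollary 1.** *For any nonconstant labeling there are sets $B_1,\dots,B_Q$ at mutual distance at least $h\,(L(D+L))^{-1/4}$ such that $\Pr[X_h\notin B_Y]\le CG_h$.*

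### 3.2 Optimality of the Separation Bound

By Theorem 1, a balanced labeling with $G_h=o((D\log D)^{-1/4})$ yields a balanced partition with $hV_h=o(1)$. Theorem 3 shows that this level of accuracy is necessary up to logarithms, even if the partition may be unrelated to the labeling.

**Theorem 3.** *(Classification Without Separation) For every $D_0\ge C$, $d\ge D_0$ and $h>0$, there are $n$ distinct points in $\mathbb R^d$, with $\log n\le D_0$, that have the following properties.*

*(i) Some labeling into two classes of equal size has $G_h\le D_0^{-1/4}(\log D_0)^C$.*

*(ii) Every measurable $A\subseteq\mathbb R^d$, with mass $\beta=\Pr[X_h\in A]$, satisfies*
$$\beta(1-\beta)\le C\Big(\sqrt{hV_h(A)}+D_0^{-1/4}\Big).\tag{5}$$
*In particular, $hV_h(A)\ge c$ whenever $\frac14\le\beta\le\frac34$.*

In the construction, the label is a secret, and each block of coordinates encodes one share of it. The kernel noise hides about half of the shares. The secret is lost only on a rare event, but a very small perturbation of the noise makes this event almost independent of its previous state. A set with a light boundary cannot detect such an event, so it must remain accurate on it. On that event, however, no balanced function of the data point can be predicted accurately.

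The same data show that Proposition 1 and Corollary 1 are optimal up to logarithms.

**Corollary 2.** *For the labeled data of Theorem 3 and $\delta=(D_0\log D_0)^{-1/2}$, we have $R_{h\sqrt{1+\delta}}\le\sqrt\delta\,\log^C(1/\delta)$. Moreover, if $\Pr[X_h\notin B_Y]\le\epsilon\le\frac14$, then $\operatorname{dist}(B_1,B_2)\le C\epsilon h$.*

## 4 Application to Clustering in High Dimension

Low Density Separation optimizes over all subsets of $\mathbb R^d$, and a grid discretization has size exponential in $d$. Theorems 1 and 2 reduce the problem to a cut on $n$ vertices. Let
$$V^*=\inf\big\{hV_h(A):\ \tfrac13\le\Pr[X_h\in A]\le\tfrac23\big\}.$$
We use the algorithm of Arora, Rao and Vazirani [18]. For an absolute constant $\alpha\in(0,\frac14]$, it finds in polynomial time a cut of a weighted graph with at least $\alpha n$ vertices on each side. The weight of this cut is $O(\sqrt{\log n})$ times the least weight of a cut with at least $n/4$ vertices on each side.

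Given a tolerance $0<\tau\le\alpha/16$, the method has three steps.

1. Estimate $W$ in (1) from $\lceil Cn/\tau^2\rceil$ independent copies of $X_h$.
2. Apply [18] to the estimate, obtaining a labeling $\mathbf y$.
3. If the estimate of $G_h(\mathbf y)$ is at most $\alpha/16$, return $\{\eta_2>u\}$ with $u$ uniform on $(\frac12,\frac34)$. Otherwise return a half-space with mass in $[\frac13,\frac23]$.

**Corollary 3.** *The method takes $\operatorname{poly}(n,d,1/\tau)$ real operations. With probability at least $2/3$, its output $A$ has mass in $[\alpha/2,1-\alpha/2]$ and*
$$hV_h(A)\le C\,D^{1/4}\sqrt{\log n\,\log(1/\tau)}\;(V^*+\tau).$$

## 5 Conclusion

For a Gaussian kernel density estimate, clustering by plug-in classification and Low Density Separation agree within a factor $\min\{d,\log n\}^{1/4}$, up to logarithms, and this factor is attained. The two criteria are therefore close in every dimension unless the data set is extremely large, and they can disagree on very large data sets. We have not determined the exact logarithmic factor. Our statements concern the estimated density, and transferring them to a sampling density requires assumptions on that density.

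## Appendix

For independent standard Gaussian vectors $Z,Z'$, put $Z_\theta=Z\cos\theta+Z'\sin\theta$. We use the following published results.

**(F1)** (Pisier, Ledoux [19].) If $B$ has Gaussian perimeter $P_\gamma(B)$, then $\Pr[\mathbb 1_B(Z)\ne\mathbb 1_B(Z_\theta)]\le\sqrt{2/\pi}\,\theta P_\gamma(B)$ for $0\le\theta\le\pi/2$. In particular, $2p(1-p)\le\sqrt{\pi/2}\,P_\gamma(B)$ for $p=\Pr[Z\in B]$.

**(F2)** (Tensorization of maximal correlation [20].) Suppose independent pairs $(J_b,z_b)$ each satisfy $\mathbb E\operatorname{Var}(g(J_b)\mid z_b)\ge\lambda\operatorname{Var}g(J_b)$ for all $g$. Then the pair of vectors $((J_b)_b,(z_b)_b)$ satisfies the same inequality.

**(F3)** (Matrix Chernoff bound [21].) Consider a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$, whose expectation has norm at most $\mu$. For $t\ge\mu$, the sum has norm at least $t$ with probability at most $k(e\mu/t)^{t/R}$.

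**(F4)** (Harris [22].) Increasing events of independent bits are nonnegatively correlated.

Theorem 3 rests on three lemmas. The first is a form of the construction in [14].

**Lemma 2.** *(A Noise-Sensitive Tree) There is an integer $C_0$ such that, for every large integer $r$, some rooted tree has the following properties. It has $N_1\le4^rr^{C_0}$ leaves, and each internal node has an odd number of children between $3$ and $2^{r+1}$. If the leaves carry i.i.d. pairs of fair bits whose disagreement probability lies in $[2^{-r-1},\frac12]$, then the two recursive majorities at the root have correlation at most $1/r$.*

Take $r$ copies of this tree, with $N=rN_1$ leaves in total, and let $q=2^{r+1}$. Fix an enumeration $\omega_1,\omega_2,\dots$ of the nonzero elements of $\mathbb F_q$. An assignment of elements of $\mathbb F_q$ to the nodes is *valid* if:

- all roots have the same value, called the *secret*;
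- each node $v$ with $2K-1$ children has value $p_v(0)$, and its $i$-th child has value $p_v(\omega_i)$, for a polynomial $p_v$ of degree less than $K$.

The leaf values determine a valid assignment, and they form a linear space $\mathcal C\subseteq\mathbb F_q^N$. Declare each leaf *hidden* or *visible* by an independent fair coin, and give each internal node the majority status of its children. Let $\mathcal E$ be the event that all $r$ roots are hidden.

**Lemma 3.** *(Secrecy of Every Function) If some root is visible, the values of the visible leaves determine the secret. If $S$ is uniform on $\mathcal C$ and independent of the coins, then every $g:\mathcal C\to\mathbb R$ satisfies*
$$\mathbb E\big[\operatorname{Var}\big(g(S)\mid\text{coins, visible leaf values}\big)\,\big|\,\mathcal E\big]\ge\tfrac1{32}\operatorname{Var}g(S).$$

The last lemma lets Gaussian noise play the role of the coins. Put $a=1/50$. For $\mathbf c\in\{\pm a\}^m$, let $\phi_{\mathbf c}$ be the density of $N(\mathbf c,I_m)$, let $\bar\phi$ be the average of these $2^m$ densities, and set
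$$\iota(\mathbf c,z)=\log\frac{\phi_{\mathbf c}(z)}{\bar\phi(z)}=\sum_{l=1}^m\log\big(1+\tanh(c_lz_l)\big).$$
The law of $\iota(\mathbf c,\mathbf c+Z)$ is continuous and does not depend on $\mathbf c$. Let $\iota_0$ be its median, and let $\iota_1=\iota_0+13\log m$. Call $(\mathbf c,z)$ *hidden* if $\iota(\mathbf c,z)\le\iota_0$, and *clear* if $\iota(\mathbf c,z)>\iota_1$.

**Lemma 4.** *(Gaussian Noise as Erasure) For large $m$ and $q\le m$, there are an integer $M$ and distinct codewords $\mathbf c(s,j)\in\{\pm a\}^m$, with $s\in\mathbb F_q$ and $1\le j\le M$, such that the following hold for every $s$. Let $J$ be uniform on $\{1,\dots,M\}$ and $z=\mathbf c(s,J)+Z$.*

*(a) Given $J$, the pair $(\mathbf c(s,J),z)$ is clear with probability at least $\frac12-Cm^{-1/2}\log m$. The probability that another codeword forms a clear pair with $z$ is at most $m^{-2}$.*

*(b) Conditionally on the pair being hidden, the law of $z$ is within total variation distance $m^{-2}$ of a law that does not depend on $s$.*

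*(c) $\mathbb E\operatorname{Var}(g(J)\mid z)\ge\frac18\operatorname{Var}g(J)$ for every $g$.*

## Supplementary: Proofs of Theorems and Lemmas

### S.1 Proof of Lemma 1

Let $t=h^2$. Both $\hat f_h$ and $\eta_i\hat f_h$ solve $\partial_tf=\frac12\Delta f$, so
$$(\partial_t-\tfrac12\Delta)(\eta_i^2\hat f_h)=-|\nabla\eta_i|^2\hat f_h.$$
All terms have Gaussian decay. Integrating and using $G_h=1-\sum_i\int\eta_i^2\hat f_h$ gives the equality in (3), which is an identity of de Bruijn type.

For the inequality, rescale so that $h=1$, and write $z=X+Z$. Since $\pi_l(z)$ is proportional to $\exp(\langle z,\mathbf x_l\rangle-|\mathbf x_l|^2/2)$,
$$\nabla\eta_i(z)=\mathbb E\big[(\mathbb 1_{\{Y=i\}}-\eta_i(z))X\mid z\big].\tag{6}$$
Let $\ell=\sum_i(\mathbb 1_{\{Y=i\}}-\eta_i(z))^2$. Then $0\le\ell\le2$ and $\mathbb E\ell=G_h$.

Take an independent copy $Z'$ of $Z$, and put $z'=z+Z'$ and $U=Z-Z'$. Then $U\sim N(0,2I)$ is independent of $(X,Y,z')$, and $z=(X+z'+U)/2$. Let $b=X-\psi(z')$, where $\psi$ is chosen below. Gaussian integration by parts in $U$ gives
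$$\mathbb E[\ell\,\langle U,b\rangle]=\mathbb E\langle\nabla_z\ell,b\rangle=-2\sum_i\mathbb E\big[(\mathbb 1_{\{Y=i\}}-\eta_i(z))\langle\nabla\eta_i(z),X-\psi(z')\rangle\big].$$
Given $z$, the vector $z'$ is independent of $Y$, so the term containing $\psi$ vanishes. By (6),
$$\sum_i\mathbb E|\nabla\eta_i(z)|^2=-\tfrac12\,\mathbb E[\ell\,\langle U,b\rangle].\tag{7}$$

If $D=d$, take $\psi(z')=z'$, so that $b\sim N(0,2I)$. Otherwise let $\psi(z')$ be the data point nearest to $z'$. A data point at distance $s$ from $X$ is at least as close to $z'$ as $X$ is with probability at most $e^{-s^2/16}$. Hence $\Pr[|b|\ge s]\le ne^{-s^2/16}$.

In both cases $\|b\|_p\le C\sqrt{D+p}$ for $p\ge2$. Since $U$ and $b$ are independent, $\|\langle U,b\rangle\|_p\le C\sqrt{p(D+p)}$. For $p=L+1$ we have $\|\ell\|_{p/(p-1)}\le2^{1/p}G_h^{1-1/p}\le CG_h$. Hölder's inequality in (7) proves (3). $\square$

Since $G_h$ increases with $h$, the quantity $L$ decreases. Integrating (3) therefore gives
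$$G_{h\sqrt{1+\delta}}\le G_h\exp\big(C\delta\sqrt{L(D+L)}\big).\tag{8}$$

### S.2 Proofs of Theorem 1 and Theorem 2

*Theorem 1.* If $X_h\notin A^u_Y$, then $\eta_Y(X_h)\le\frac34$. Since $\mathbb E[1-\eta_Y(X_h)]=G_h$, this has probability at most $4G_h$.

The events $E_i=\{\frac12<\eta_i(X_h)<\frac34\}$ are disjoint, and each implies $\eta_Y(X_h)\le\frac34$. So $\sum_i\Pr[E_i]\le4G_h$. Also $V_h(\mathbf A^u)\le\sum_{i\ge2}V_h(\{\eta_i>u\})$. The coarea formula and the Cauchy–Schwarz inequality give
$$\mathbb E_uV_h(\mathbf A^u)\le4\sum_i\mathbb E\big[|\nabla\eta_i|\mathbb 1_{E_i}\big]\le4\sqrt{4G_h}\Big(\sum_i\mathbb E|\nabla\eta_i|^2\Big)^{1/2}.$$
Lemma 1 now gives (4). $\square$

*Theorem 2.* Let $p_{li}=\Pr[\mathbf x_l+hZ\in A_i]$ and $y_l=\arg\max_ip_{li}$. By (F1),
$$1-\max_ip_{li}\le\sum_ip_{li}(1-p_{li})\le\tfrac12\sqrt{\pi/2}\sum_iP_\gamma\big((A_i-\mathbf x_l)/h\big).$$
The average over $l$ of $P_\gamma((A_i-\mathbf x_l)/h)$ is $hV_h(A_i)$, which proves the first bound. The second follows from (2) and $R_h\le\operatorname{err}_h(\mathbf A,\mathbf y)$. $\square$

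### S.3 Proofs of Proposition 1 and Corollary 1

Let $s=h\sqrt\delta$. Let $g_i$ be the convolution of $K_s$ with the indicator of the $i$-th plug-in decision region at bandwidth $H$. Then
$$\sum_ig_i=1,\qquad|\nabla g_i|\le\frac1{\sqrt{2\pi}\,s},\qquad\mathbb E[1-g_Y(X_h)]=R_H.$$
Form $\mathbf A^u$ with $g_i$ in place of $\eta_i$. As in S.2, its error is at most $4R_H$, and its mean boundary volume is at most $16R_H/(\sqrt{2\pi}\,s)$. This proves Proposition 1.

For Corollary 1, take $\delta=(L(D+L))^{-1/2}$ and $B_i=\{g_i\ge\frac34\}$. By (2) and (8), $\Pr[X_h\notin B_Y]\le4R_H\le CG_h$. For $j\ne i$ we have $g_i\le\frac14$ on $B_j$, so $\operatorname{dist}(B_i,B_j)\ge\sqrt{2\pi}\,s/2\ge s$. $\square$

### S.4 Proof of Lemma 2

If the input pairs of a majority gate have correlation $\varrho\in[0,1]$, its outputs are fair bits with correlation $\sum_T\widehat{\mathrm{Maj}}(T)^2\varrho^{|T|}$. This is nonnegative and increasing in $\varrho$. It therefore suffices to follow lower bounds on the disagreement probability from the leaves upward.

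Let the inputs disagree with probability $\epsilon\le\frac14$, and let $k$ be the largest odd integer not exceeding $1/\epsilon$. The two majorities of $k$ inputs disagree if exactly one pair disagrees and the other inputs are tied. This has probability at least
$$k\epsilon(1-\epsilon)^{k-1}\cdot\frac1{2\sqrt k}\ge\frac{\sqrt\epsilon}{11}.$$

Put $\epsilon_0=2^{-r-1}$ and $\epsilon_{j+1}=\sqrt{\epsilon_j}/11$, and use at level $j$ the gate size $k_j$ associated with $\epsilon_j$. For large $r$, the sequence $\epsilon_j$ increases and satisfies $\epsilon_0^{2^{-j}}/121\le\epsilon_j\le1/121$. After $j_*=\lceil\log_2(r+1)\rceil$ levels, the disagreement probability is at least $1/242$. The number of leaves so far is
$$\prod_{j<j_*}k_j\le121^{j_*}\epsilon_0^{-2}\le4^rr^C.$$

A majority of three maps $\varrho$ to $\varrho(3+\varrho^2)/4$. Starting from $\varrho\le120/121$, a further $O(\log r)$ levels of such gates give $\varrho\le1/r$. They multiply the number of leaves by at most $r^C$. $\square$

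### S.5 Proof of Lemma 3

A visible node with $2K-1$ children has at least $K$ visible children, and their values determine $p_v$. The first claim follows by induction.

A hidden node has at most $K-1$ visible children. We can choose $p_v$ to vanish at all of them and to take any prescribed value at $0$, and assign zero throughout their subtrees. By induction:

$(*)$ *Any value at a hidden node extends to a valid assignment of its subtree that vanishes at the visible leaves.*

Let $\mathcal C_0\subseteq\mathcal C$ be the random subspace of words that vanish at all visible leaves. The characters of $\mathcal C$ are $(-1)^{\operatorname{Tr}\lambda(\cdot)}$, indexed by the $\mathbb F_q$-linear functionals $\lambda$ on $\mathcal C$. Conditioning on the visible values averages over cosets of $\mathcal C_0$. For fixed coins, the mean conditional variance of $g(S)$ is therefore
$$\sum_\lambda\hat g(\lambda)^2\,\mathbb 1_{\{\lambda|_{\mathcal C_0}\ne0\}}.$$
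It remains to show that $\Pr[\lambda|_{\mathcal C_0}\ne0\mid\mathcal E]\ge1/32$ for each $\lambda\ne0$.

For a node $v$, let $\mathcal C_v\subseteq\mathcal C$ consist of the valid assignments of its subtree with value zero at $v$, extended by zero. If $\lambda$ vanishes on $\mathcal C_v$ for every root $v$, it is a nonzero multiple of the secret. Then $(*)$ gives $\lambda|_{\mathcal C_0}\ne0$ on all of $\mathcal E$.

Otherwise, choose $v$ such that $\lambda$ is nonzero on $\mathcal C_v$ but vanishes on $\mathcal C_{v'}$ for every child $v'$. This node is internal; let it have $2K-1$ children. On $\mathcal C_v$, the functional $\lambda$ depends only on $p_v$. It thus defines a nonzero functional $\lambda'$ on
$$\mathcal P=\{p:\deg p<K,\ p(0)=0\}.$$
Any $K-1$ of the evaluations $\mathrm{ev}_i(p)=p(\omega_i)$ form a basis of the dual of $\mathcal P$.

Let $I$ be the set of visible children of $v$, which is a uniformly random subset, and let
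$$\mathcal F=\big\{\lambda'\notin\operatorname{span}(\mathrm{ev}_i:i\in I)\big\}.$$
On $\mathcal F$, some $p\in\mathcal P$ vanishes at the visible children and has $\lambda'(p)\ne0$. By $(*)$ it extends to a word of $\mathcal C_0\cap\mathcal C_v$, so $\lambda|_{\mathcal C_0}\ne0$. Both $\mathcal F$ and $\mathcal E$ increase with the set of hidden leaves. By (F4), it suffices to prove $\Pr[\mathcal F]\ge1/32$.

We have $\Pr[|I|\le K-2]\ge1/8$. Condition on $|I|=j\le K-2$. Realize $I$ as the first $j$ children in a uniformly random order, and let $B$ be the set of the first $K-1$. Let $T(B)$ be the support of the expansion of $\lambda'$ in the basis indexed by $B$. If the last element of $B$ lies in $T(B)$, then $\mathcal F$ holds.

There is at most one expansion of $\lambda'$ with at most $(K-1)/2$ nonzero terms, because two would give a linear relation among at most $K-1$ evaluations. If it exists, its support is nonempty, so it is contained in $B$ with probability less than $1/2$. Hence $|T(B)|>(K-1)/2$ with probability at least $1/2$. Given such a set $B$, its last element lies in $T(B)$ with probability at least $1/2$. Therefore $\Pr[\mathcal F]\ge\frac18\cdot\frac14$. $\square$

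### S.6 Proof of Lemma 4

The variable $\iota=\iota(\mathbf c,\mathbf c+Z)$ is a sum of $m$ i.i.d. nondegenerate terms with finite third moment. Their mean is the mutual information of one coordinate, which lies in $(0,a^2/2]$. For large $m$ we thus have $0<\iota_0\le a^2m$, and the Berry–Esseen theorem gives
$$\Pr[|\iota-\iota_0|\le t]\le C(1+t)/\sqrt m.\tag{9}$$

Let $M=\lceil m^8e^{\iota_0}\rceil$, and draw the $qM$ codewords independently and uniformly. They are distinct with probability $1-o(1)$, since $(qM)^22^{-m}\to0$. We show that each of (a), (b) and (c) holds for all $s$ with probability $1-o(1)$.

*(a)* The first claim follows from (9). For fixed $z$ and uniform $\mathbf c'$, we have $\mathbb Ee^{\iota(\mathbf c',z)}=1$. The expected probability of a false clear pair is therefore at most $qMe^{-\iota_1}\le2m^{-4}$. Apply Markov's inequality and a union bound over $s$.

*(b)* Work in $L^2(\bar\phi)$, and define
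$$v_{\mathbf c}(z)=e^{\iota(\mathbf c,z)}\mathbb 1_{\{\iota(\mathbf c,z)\le\iota_0\}},\qquad\bar v=\mathbb E_{\mathbf c}v_{\mathbf c},\qquad v_j=v_{\mathbf c(s,j)},\qquad\hat v=\frac1M\sum_jv_j.$$
Then $0\le v_{\mathbf c}\le e^{\iota_0}$ and $\int v_{\mathbf c}\bar\phi=\frac12$, so $\|v_{\mathbf c}\|^2\le e^{\iota_0}$. The conditional density in (b) is $2\hat v\bar\phi$. Its total variation distance from $2\bar v\bar\phi$ is at most $\|\hat v-\bar v\|$, whose expectation is at most $(e^{\iota_0}/M)^{1/2}\le m^{-4}$. Apply Markov's inequality and a union bound again.

*(c)* We need two estimates.

First, expand $v_{\mathbf c}=\sum_T\chi_T(\mathbf c)e_T$, where $\chi_T(\mathbf c)=\prod_{l\in T}(c_l/a)$. The function $e_T$ is odd in $z_l$ for $l\in T$ and even in the other coordinates, so the $e_T$ are orthogonal. The covariance operator of $v_{\mathbf c}$ therefore has norm $\max_{T\ne\emptyset}\|e_T\|^2$.

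For uniform $\mathbf c$ and $z=\mathbf c+Z$, Bayes' formula gives $e_T(z)=\mathbb E[\chi_T(\mathbf c)\mathbb 1_{\{\iota\le\iota_0\}}\mid z]$. Fix $l\in T$, and condition also on the other coordinates of $\mathbf c$. The sign of $c_l$ then has mean $\tanh(az_l)$, and flipping it changes $\iota$ by $2a|z_l|$. Separating the case in which the flip changes the indicator, we obtain
$$\|e_T\|\le a\sqrt{1+a^2}+\Pr\big[|\iota-\iota_0|\le2a|z_l|\big]^{1/2}\le2a$$
for large $m$. The last step uses (9) on the event $|z_l|\le m^{1/4}$.

The vectors $v_{\mathbf c}$ span a space of dimension at most $2^m$. Apply (F3) with $\mu=4a^2$, $t=24a^2$ and $R=4m^{-8}$. With probability $1-o(1)$, for all $s$,
$$\Big\|\frac1M\sum_j(v_j-\bar v)\otimes(v_j-\bar v)\Big\|\le24a^2.\tag{10}$$

Second, let $\Omega=\{\hat v\ge1/10\}$. By sign symmetry, $\int_{\{\bar v<1/5\}}v_{\mathbf c}\bar\phi$ does not depend on $\mathbf c$. It thus equals its average over $\mathbf c$, which is at most $1/5$. By the scalar Chernoff bound, the set $\{\bar v\ge1/5\}\setminus\Omega$ has expected $\bar\phi$-measure at most $e^{-m^8/40}$. Since $v_j\le e^{\iota_0}\le e^m$, with probability $1-o(1)$ we have, for all $s$ and $j$,
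$$\int_\Omega v_j\bar\phi\ge\frac12-\frac15-\frac1{20}=\frac14.\tag{11}$$

Now let $g$ have mean zero, and let $w$ be any function of $z$. Restrict to hidden pairs with $z\in\Omega$, and minimize over $w(z)$ pointwise:
$$\mathbb E(g(J)-w(z))^2\ge\frac1M\sum_jg(j)^2\int_\Omega v_j\bar\phi-\int_\Omega\frac{\big(\frac1M\sum_jg(j)v_j\big)^2}{\hat v}\,\bar\phi.$$
In the last numerator, $v_j$ can be replaced by $v_j-\bar v$. By (10) and (11), the right side is at least $(\frac14-240a^2)\operatorname{Var}g(J)\ge\frac18\operatorname{Var}g(J)$. $\square$

### S.7 Proof of Theorem 3

By scaling, take $h=1$. Put $m=4^rr^{C_0+6}$, where $r$ is the largest integer such that $m^2\le D_0$. Then $N\le m$, $q\le m$ and
$$2^{-r}\le D_0^{-1/4}(\log D_0)^C.\tag{12}$$
Let $S$ be uniform on $\mathcal C$. For each leaf $b$, let $J_b$ be independent and uniform on $\{1,\dots,M\}$. Define
$$X=\big(\mathbf c(S_b,J_b)\big)_b\in\{\pm a\}^{mN},$$
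padded with zeros to dimension $d$. The data are the possible values of $X$. The codewords are distinct, so $X$ is uniform on the data and determines $S$, and $\log n\le mN\le D_0$. The label records whether the secret lies in a fixed half of $\mathbb F_q$, so the classes have equal size.

Write $z=X+Z$, with blocks $z_b$. The padded coordinates of $z$ are independent of all the other variables. Call leaf $b$ hidden or clear according to the pair $(\mathbf c(S_b,J_b),z_b)$, and visible if it is not hidden. Given $X$, the hidden indicators are independent fair coins. In particular, $\mathcal E$ is independent of $X$ and has probability $2^{-r}$.

**Proof of (i).** The decoder searches each block for codewords that form a clear pair with it. By Lemma 4(a), outside an event of probability $Nm^{-2}$ it finds exactly the clear leaves and their values.

The leaves are clear independently, with a common probability $p\in[\frac12-Cm^{-1/2}\log m,\frac12]$. For any Boolean function $F$ of $N_1$ independent Bernoulli($p$) bits $\xi_b$, and $\frac14\le p\le\frac12$,
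$$\Big|\frac d{dp}\mathbb E F\Big|=\frac{|\operatorname{Cov}(F,\sum_b\xi_b)|}{p(1-p)}\le2\sqrt{N_1}.$$
In each tree, the recursive majority of the clear indicators is therefore $1$ with probability at least $\frac12-C\sqrt{N_1/m}\,\log m\ge\frac12-\frac1r$. By the first claim of Lemma 3, applied to the clear leaves, one such tree reveals the secret. Hence
$$R_h\le\big(\tfrac12+\tfrac1r\big)^r+Nm^{-2}\le C2^{-r}.$$
Now (i) follows from (2) and (12).

**Proof of (ii).** Let $V=V_h(A)$. We may assume $V\le1$. By Theorem 2, there is a $\{0,1\}$-valued function $y$ on the data with
$$\epsilon\triangleq\Pr[\mathbb 1_A(z)\ne y(X)]\le\sqrt{\pi/2}\,V.$$

*Step 1: $y$ is close to a function of $S$.* Given $S$, the pairs $(J_b,z_b)$ are independent. By Lemma 4(c) and (F2),
$$\tfrac18\,\mathbb E\operatorname{Var}(y(X)\mid S)\le\mathbb E\operatorname{Var}(y(X)\mid S,z)\le\epsilon.$$
Let $g(S)$ be the more likely value of $y(X)$ given $S$. Then
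$$\Pr[y(X)\ne g(S)]\le16\epsilon,\qquad\operatorname{Var}g(S)\ge\beta(1-\beta)-17\epsilon.\tag{13}$$

*Step 2: $A$ remains accurate on $\mathcal E$.* Let $\theta=2^{-r}\pi/2$, and let $Tw(Z)=\mathbb E[w(Z_\theta)\mid Z]$. This operator is a self-adjoint positive semidefinite contraction on Gaussian $L^2$. Fix $X=x$, and regard
$$w=\mathbb 1_{\{\mathbb 1_A(x+Z)\ne y(x)\}},\qquad\rho=2^r\mathbb 1_{\mathcal E}$$
as functions of $Z$.

The status of a leaf differs between $Z$ and $Z_{\pi/2}$ with probability $\frac12$. Divide this rotation into $2^r$ equal steps, as in [23]. By a union bound, the status differs between $Z$ and $Z_\theta$ with probability at least $2^{-r-1}$. This probability is at most $\frac12$ because $T$ is positive semidefinite. The pairs of statuses are independent across leaves, and identically distributed by sign symmetry. Lemma 2, applied to the $r$ independent trees, gives
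$$\|T\rho\|_2^2\le\langle\rho,T\rho\rangle\le4^r\Big(\frac{1+1/r}4\Big)^r\le e.$$
By (F1),
$$\langle\rho,w\rangle=\langle T\rho,w\rangle+\langle\rho,w-Tw\rangle\le\sqrt e\,\|w\|_2+2^r\sqrt{2/\pi}\,\theta\,P_\gamma(A-x).$$
Average over $x$. Since $\mathcal E$ is independent of $X$, the first bound in (13) also holds conditionally on $\mathcal E$. Therefore
$$\Pr[\mathbb 1_A(z)\ne g(S)\mid\mathcal E]\le\sqrt{e\epsilon}+\sqrt{\pi/2}\,V+16\epsilon\le C\sqrt V.\tag{14}$$

*Step 3: no set is accurate on $\mathcal E$.* Given $S$ and the coins, the blocks $z_b$ are independent, and the law of $z_b$ depends only on $S_b$ and the coin of $b$. Replace the law of each hidden block by the common law in Lemma 4(b). This changes each conditional probability by at most $Nm^{-2}\le1/m$. After the replacement, and given the coins, $z$ depends on $S$ only through the visible leaf values. The error probability of a binary prediction equals its mean squared error, so Lemma 3 gives
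$$\Pr[\mathbb 1_A(z)\ne g(S)\mid\mathcal E]\ge\tfrac1{32}\operatorname{Var}g(S)-\tfrac1m.\tag{15}$$

Combining (13), (14) and (15) yields $\beta(1-\beta)\le C(\sqrt V+1/m)$. By (12), $1/m\le4^{-r}\le D_0^{-1/4}$ for large $D_0$, which proves (5). $\square$

### S.8 Proofs of Corollary 2 and Corollary 3

*Corollary 2.* For large $D_0$ we have $G_h\ge1/D_0$. Otherwise Theorem 1 would give a set with mass in $[\frac14,\frac34]$ and $hV_h=o(1)$, contrary to Theorem 3(ii). Thus $L\le\log(eD_0)$. Since $D\le D_0$, (8) gives $G_{h\sqrt{1+\delta}}\le CG_h$, and the first claim follows from Theorem 3(i).

For the second claim, let $s=\operatorname{dist}(B_1,B_2)>0$. For $0<t<s$, the set $\{\operatorname{dist}(\cdot,B_1)<t\}$ has mass in $[\frac14,\frac34]$. By the coarea formula, the mean of its boundary volume over $t$ is at most $\epsilon/s$. Theorem 3(ii) then gives $h\epsilon/s\ge c$. $\square$

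*Corollary 3.* For each labeling, the estimate of $G_h$ is an average of independent variables in $[0,1]$. By Hoeffding's inequality, all $2^n$ estimates are accurate to within $\tau$ with probability at least $0.99$. By repetition, we may also assume that step 2 succeeds with probability at least $0.99$. We work on these two events.

If $V^*\le1/20$, Theorem 2 applied to nearly optimal sets gives a labeling with at least $n/4$ points in each class and $G_h\le\sqrt{2\pi}\,V^*$. The labeling from step 2 then satisfies
$$G_h(\mathbf y)\le C\sqrt{\log n}\,(V^*+\tau).\tag{16}$$
If $V^*>1/20$, then (16) holds because $G_h\le1$.

In the first case of step 3, $G_h(\mathbf y)\le\alpha/8$. By Theorem 1, the mass of the output is within $\alpha/2$ of the proportion of class 2. By (4) and Markov's inequality, $hV_h(A)\le CD^{1/4}G_h\sqrt{\log(e/G_h)}$ with probability at least $0.9$. This expression increases with $G_h$ on $(0,1]$, so (16) gives the claim.

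In the second case, $G_h(\mathbf y)+\tau>\alpha/16$, so (16) implies $\sqrt{\log n}\,(V^*+\tau)\ge c$. The half-space has $hV_h\le1/\sqrt{2\pi}$, which again gives the claim. $\square$
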